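# Sparse Self-Attention Matrices from One Polynomial per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer passes information between tokens through its self-attention matrices, which tend to be sparse and to vary with the input. Likhosherstov, Choromanski and Weller proved that one module with fixed weights can approximate every sparse pattern, in a dimension $d$ logarithmic in the sequence length $L$. Their proof rests on a concentration inequality for random orthogonal projections. **Can the required input simply be written down?** We show that it can. For a target with at most $k$ nonzero entries per row, each row of logits is given by an explicit polynomial of degree at most $2k$, which is checked by substitution. This proves the full theorem without probability, convex geometry or a limit. The construction is deterministic, reproduces ratios of nonzero entries exactly, and **needs only $d\ge 2k+1$ and hidden size $4k+2$.**

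## 1 Introduction

Transformers [12] are used for text, images and biological sequences with nearly the same architecture. Their common component is the self-attention matrix, which determines how much each token reads from every other token. Its logits have rank at most $d$, and $d$ is usually far below the sequence length $L$. It is therefore unclear at first which patterns it can express.

Likhosherstov, Choromanski and Weller [7] studied this problem under two requirements suggested by trained models:

1. The target is *sparse*: each token attends to at most $k$ tokens.
2. The weights are *fixed*: different targets must be obtained by changing the input alone.

They showed that $d=O(\log L)$ suffices when the other parameters are fixed. Their proof takes a singular value decomposition of a matrix of target logits, bounds its spectral norm, and compresses the factors by a random orthogonal projection. A Johnson–Lindenstrauss-type inequality, proved for the purpose, and a union bound then control the error. **How much of this is needed for the theorem?**

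None of these steps is needed. At a zero of the target, the logit does not have to be close to any particular value. It only has to be low enough. We use this freedom to choose logits that have low rank from the start, as values of low-degree polynomials.

Encoding a sparse *support* by a polynomial is a classical idea [1, 6], and it has been applied to attention with uniform weights [10]. Our simplification is in the treatment of arbitrary *weights*. Logarithms of probabilities are nonpositive. If we interpolate them with *squared* Lagrange polynomials, the interpolant is nonpositive everywhere. It can then only lower the unwanted logits, so it never has to be estimated.

Section 2 fixes notation, and Section 3 contains the theorem and its complete proof, which uses no outside result. An example, a comparison with earlier work and the limitations follow.

## 2 Prerequisites: the self-attention matrix

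For an input $X\in\mathbb R^{L\times d_{hid}}$ and weights $W_{\mathcal Q},W_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$, the matrix of *logits* is $B=XW_{\mathcal Q}W_{\mathcal K}^\top X^\top$. The *self-attention matrix* $M=\mathrm{SAM}(X;d,W_{\mathcal Q},W_{\mathcal K})$ has entries $M_{i,j}=\exp(B_{i,j})/\sum_{l=1}^L\exp(B_{i,l})$. Within a row the normalization cancels:

$$
\frac{M_{i,j_1}}{M_{i,j_2}}=\frac{\exp(B_{i,j_1})}{\exp(B_{i,j_2})}. \tag{1}
$$

Logarithms are natural, and an empty product equals $1$. Running times count operations on real numbers, including $\log$ and $\exp$, which the algorithm of [7] also uses. Rounding is discussed in Section 6.

## 3 Approximating sparse matrices with polynomial logits

### 3.1 The main result

We keep the terminology of [7]. A nonnegative square matrix is *right stochastic* if each row sums to $1$. It is *$k$-nonzero-bounded* if no row or column has more than $k$ nonzero entries. It is *$\gamma$-variation-bounded* if any two nonzero entries of one row have ratio in $[\gamma^{-1},\gamma]$.

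The following is Theorem 1 of [7], with a strengthening added as its last paragraph.

**Theorem 1.** *Take positive integers $L>1$, $k$ and $d\le d_{hid}\le 2L$, with $d$ even. Take reals $0<\epsilon_1<1$, $0<\epsilon_2<\sqrt2$ and $\gamma\ge1$, and suppose that*

$$
d\ge 32\,\epsilon_2^{-2}k^2\max(\log\gamma-\log\epsilon_1+\epsilon_2,\,1)^2\,\bigl(2\log L+\log(L-1)+\log2\bigr). \tag{2}
$$

*Then a single pair $W_{\mathcal Q},W_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$ has the following property. Every right stochastic, $k$-nonzero-bounded, $\gamma$-variation-bounded $A\in\mathbb R^{L\times L}$ admits an input $X\in\mathbb R^{L\times d_{hid}}$ such that $M=\mathrm{SAM}(X;d,W_{\mathcal Q},W_{\mathcal K})$ satisfies, for all $1\le i,j_1,j_2\le L$:*

1. *If $A_{i,j_1}=0$ and $A_{i,j_2}\ne0$, then*

$$
\frac{M_{i,j_1}}{M_{i,j_2}}<\epsilon_1. \tag{3}
$$

2. *If $A_{i,j_1}\ne0$ and $A_{i,j_2}\ne0$, then*

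$$
\frac{A_{i,j_1}}{A_{i,j_2}}\,e^{-\epsilon_2}<\frac{M_{i,j_1}}{M_{i,j_2}}<\frac{A_{i,j_1}}{A_{i,j_2}}\,e^{\epsilon_2}. \tag{4}
$$

*Building the weights takes $O(d_{hid}\cdot d)$ time. Given $A$, computing $X$ and $M$ takes randomized time polynomial in $L,d_{hid},k$.*

*Moreover, no randomness is needed, and the ratios of $M$ and $A$ in (4) are equal. The matrix $A$ need only be right stochastic with at most $k$ nonzero entries per row. All conditions on $d$ and $d_{hid}$ can be replaced by*

$$
d\ge 2k+1,\qquad d_{hid}\ge 4k+2. \tag{5}
$$

The original hypotheses imply (5). In (2) we have $\epsilon_2^{-2}>1/2$, the maximum is at least $1$, and the last factor is at least $\log 8>1$. Hence $d_{hid}\ge d>16k^2\ge4k+2$. It therefore suffices to prove the strengthened statement.

### 3.2 Proof of Theorem 1: the polynomials $p_i$

Let $a$ be the smallest nonzero entry of $A$, and put $\delta=\epsilon_1a/2\in(0,1)$. For row $i$, with support $S_i=\{s:A_{i,s}\neq0\}$, define

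$$
\boxed{\;p_i(t)=\sum_{s\in S_i}(\log A_{i,s})\prod_{r\in S_i\setminus\{s\}}\Bigl(\frac{t-r}{s-r}\Bigr)^{2}\;+\;(\log\delta)\prod_{r\in S_i}(t-r)^2.\;} \tag{6}
$$

Since $|S_i|\le k$, this polynomial has degree at most $2k$.

**Lemma 1.** *If $A_{i,j}\ne0$, then $p_i(j)=\log A_{i,j}$. If $A_{i,j}=0$, then $p_i(j)\le\log\delta$.*

*Proof.* Put $t=j$ in (6). If $j\in S_i$, every product vanishes except the one with $s=j$, which equals $1$. If $j\notin S_i$, the sum over $s$ is nonpositive because $A_{i,s}\le1$. The remaining term is the negative number $\log\delta$ times a positive integer. ∎

### 3.3 Proof of Theorem 1: construction of $X,W_{\mathcal Q},W_{\mathcal K}$ from the coefficients

Let $m=2k+1$, and define $Q,K\in\mathbb R^{L\times m}$ as follows. Row $i$ of $Q$ lists the coefficients of $1,t,\dots,t^{2k}$ in $p_i$. Row $j$ of $K$ is $(1,j,\dots,j^{2k})$. Thus $(QK^\top)_{i,j}=p_i(j)$.

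With $e_1,e_2,\dots$ the standard basis of $\mathbb R^{d_{hid}}$, set

$$
X=\begin{bmatrix}Q&K&\mathbf 0\end{bmatrix},\qquad
W_{\mathcal Q}=\begin{bmatrix}e_1&\cdots&e_m&\mathbf 0\end{bmatrix},\qquad
W_{\mathcal K}=\begin{bmatrix}e_{m+1}&\cdots&e_{2m}&\mathbf 0\end{bmatrix}. \tag{7}
$$

The zero blocks pad $X$ to $d_{hid}$ columns and the weights to $d$ columns, which (5) allows. The weights do not depend on $A$.

We have $XW_{\mathcal Q}=[\,Q\ \ \mathbf 0\,]$ and $XW_{\mathcal K}=[\,K\ \ \mathbf 0\,]$, so the logits are $B_{i,j}=p_i(j)$. Suppose $A_{i,j_2}\ne0$. By (1) and Lemma 1,

$$
\frac{M_{i,j_1}}{M_{i,j_2}}\le\frac{\delta}{a}<\epsilon_1\quad\text{if }A_{i,j_1}=0,
\qquad\qquad
\frac{M_{i,j_1}}{M_{i,j_2}}=\frac{A_{i,j_1}}{A_{i,j_2}}\quad\text{if }A_{i,j_1}\ne0.
$$

This gives (3) and, since $\epsilon_2>0$, also (4).

Writing down the weights takes $O(d_{hid}\cdot d)$ time. Each $p_i$ has at most $k+1$ terms, each with at most $2k$ linear factors, so it can be expanded in $O(k^3)$ operations. Reading $A$ and computing $X$ and $M$ therefore takes $O(Lk^3+Ld_{hid}+L^2k)$ deterministic time. This proves Theorem 1. ∎

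### 3.4 The causal case

In *causal* self-attention, the entries $\exp(B_{i,j})$ with $j>i$ are replaced by zero before the rows are normalized. The same construction gives Corollary 1 of [7], again in strengthened form.

**Corollary 1.** *For lower triangular $A$, Theorem 1 holds with $M$ the causal self-attention matrix and with $1\le j_1,j_2\le i$.*

*Proof.* We derived (3) and (4) from the logits using only (1), which still holds when $j_1,j_2\le i$. ∎

## 4 A worked example

Let $A$ be the $5\times5$ circulant matrix with first row $(0,\tfrac23,\tfrac13,0,0)$, and let $\epsilon_1=0.15$. Then $k=2$, $\delta=1/40$, and

$$
p_1(t)=(t-3)^2\log\tfrac23+(t-2)^2\log\tfrac13+(t-2)^2(t-3)^2\log\delta .
$$

Before normalization, the first row of the self-attention matrix is

$$
\Bigl(\tfrac{16}{243}\,\delta^4,\ \ \tfrac23,\ \ \tfrac13,\ \ \tfrac{2}{243}\,\delta^4,\ \ \tfrac{16}{3^{13}}\,\delta^{36}\Bigr).
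$$

The simulations in [7] cover $512\le L\le3072$. They find the smallest successful $d$ between $200$ and $600$ for $k=1$, and between $300$ and $1000$ for $k=2$, growing like $\log L$. By (5), the values $d=d_{hid}=6$ and $d=d_{hid}=10$ respectively suffice for every $L$. The observed growth thus comes from the random projection algorithm and is not forced by (3) and (4).

## 5 Related work

**Expressive power of self-attention.** Bhojanapalli et al. [4] studied the representation of positive stochastic matrices when $d\ge L$. The theorem reproved here is from [7], whose conference version [8] also argues through the Johnson–Lindenstrauss lemma. From [7] we keep the device in (7) of storing queries and keys side by side in $X$.

Sanford, Hsu and Telgarsky [10] construct attention that averages *uniformly* over $k$ chosen tokens. They use compressed sensing in dimension $O(k\log L)$, and a cyclic polytope in dimension $O(k)$ when precision is unrestricted. For a softmax output layer, Zucchet, Lee and Linderman [13] use neighborly polytopes to show that $2k$ is the threshold dimension for uniform distributions on $k$ tokens. Basri and Jacobs [3] study how many of the largest output probabilities can be prescribed.

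**Polynomials and neighborly polytopes.** Our keys lie on the moment curve. The last product in (6) is the standard certificate that cyclic polytopes are neighborly (see Gale [6] for these polytopes). Alon, Frankl and Rödl [1] used polynomial evaluation to realize sparse sign patterns in rank $2k+1$; see also [2, 5]. Squared Lagrange polynomials are familiar from Hermite interpolation and Gaussian quadrature [11].

**Closures of exponential families.** The closest earlier argument we know for *nonuniform* weights is in Rauh, Kahle and Ay [9, proof of Theorem 4], who also discuss cyclic polytopes. It solves a linear system to match the log-probabilities on the support, adds a multiple of a functional exposing the corresponding face, and sends that multiple to infinity. Together with neighborliness, this already yields dimension $O(k)$ for sparse distributions. We therefore do not claim independence of $L$ as a new phenomenon.

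In that argument the solution of the linear system is uncontrolled off the support. To obtain an actual input, one must compute or bound it there and choose a multiple that overwhelms it. Formula (6) removes the linear system, the limit and this estimate. All its terms have the same sign, so the multiple $\log\delta$ works for every support and every $L$. This closed form, and the resulting proof of the full theorem of [7], are the contribution of this note.

## 6 Limitations and societal impacts

Theorem 1 places no bound on the size of $X$, here or in [7]. Our keys have entries as large as $L^{2k}$, so the construction is unsuited to low-precision arithmetic. Random constructions such as those of [7, 10] remain of interest in that setting.

The input does not need infinite precision, however. Choose an integer $n\ge1$ with $2^{-n}\le\epsilon_2$. In (6), round each $\log A_{i,s}$ up to a multiple of $2^{-n}$, and round $\log\delta$ down to an integer. These numbers stay nonpositive, so logits off the support are still at most $\log\delta$. Each logit on the support rises by an amount in $[0,\epsilon_2)$. Hence (3) and (4) still hold, and $X$ now has rational entries of bit length polynomial in $k$, $\log L$, $n$ and $\log(1/\delta)$.

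The result concerns what a module can represent and says nothing about what training will find. We foresee no direct societal impact from a new proof of it.

## 7 Conclusion

The theorem of Likhosherstov, Choromanski and Weller follows from one explicit polynomial per row. Its coefficients form the query, the powers of a position form the key, and substitution verifies the result. The same proof gives exact ratios and a deterministic algorithm, in a dimension that depends only on the row sparsity.
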